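\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Weak Universality in Matrix Models\\ with an Arbitrary Weight of the Lower Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study invariant ensembles of $N\times N$ matrices, and $\beta$-ensembles for any $\beta>0$, whose weight is a function of $\tr M,\dots,\tr M^d$, where $d\le N/(\log N)^{A}$ and $A=A(\beta)$. The weight need only be measurable and normalizable. It may depend on $N$, and no limiting density of eigenvalues has to exist. We prove that, uniformly in the weight, the level statistics averaged over the spectrum converge to those of the $\Sine$ process. Near a typical level, rational linear statistics with zero integral, on diverging scales of up to a small power of $N/d$ spacings, converge in law to Gaussians with the universal covariance $-1/(\pi^2\beta(x-y)^2)$. For a weight depending on $\varepsilon N$ traces the level statistics can fail to be universal.
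\end{abstract}

\section{Introduction}

Random matrix theory is useful because many of its predictions depend on the symmetry of the ensemble and on little else. For a single trace weight $e^{-N\tr V(M)}$ this is well understood. The smoothed correlator of a one-cut model depends on $V$ only through the end points of the cut \cite{AJM,BZ,Joh}. For regular potentials, the fluctuations on shorter scales \cite{BL} and the statistics of neighboring levels \cite{BEY,Shch} do not depend on $V$ at all.

Symmetry, however, allows any function of the traces as a weight. Iso and Kavalov \cite{IK} asked whether universality survives in such ensembles. They found that products $\tr W_1(M)\,\tr W_2(M)$ in the action add non-universal terms to the smoothed correlator and spoil its proportionality to $1/\beta$. The leading singularity at short distance was unchanged, and they called this a weak form of universality. Their saddle point calculation assumes one cut and a non-vanishing determinant.

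The rigorous results obtained since then rest on assumptions of the same kind. G\"otze and Venker \cite{GV,Ven} proved universality of level statistics for an additional analytic pair interaction when $V$ is sufficiently convex. Borot, Guionnet and Kozlowski \cite{BGK} derived the large $N$ expansion for analytic many-body interactions with a unique, non-degenerate saddle point. Figalli and Guionnet \cite{FG} treated small couplings. Ensembles in which the trace of one power of $M$ is fixed were treated in \cite{AV,GG}. For spectrally averaged statistics of regular log-gases there is also the variational approach of \cite{LS,EHL}. Each of these works starts from an equilibrium density and controls the fluctuations around it.

In this paper we show that weak universality needs no assumption on the form of the weight. Let $\beta>0$, and let $x_1<\dots<x_N$ have the probability density
\begin{equation}
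\frac1Z\,w\Big(\sum_k x_k,\ \sum_k x_k^2,\ \dots,\ \sum_k x_k^d\Big)\,\Delta(x)^\beta,
\qquad \Delta(x)=\prod_{j<k}(x_k-x_j),
\label{model}
\end{equation}
where $w\ge0$ is any measurable function with $0<Z<\infty$. For $\beta=1,2,4$ these are the eigenvalues of an invariant matrix ensemble. The weight may be discontinuous, it may have any number of degenerate saddle points, and it may split the spectrum into many clusters of very different sizes.

Since there is no density with which to unfold the spectrum, we use the gaps $g_j=x_{j+1}-x_j$ themselves as units. For a bounded continuous function $F$ on $(0,\infty)^k$ put
\[
F_j=F(g_{j+1}/g_j,\dots,g_{j+k}/g_j).
\]
Let $\langle F\rangle_\beta$ be the mean of this quantity at a typical point (the Palm mean) of the process $\Sine$, the bulk limit of the Gaussian ensemble \cite{VV}.

\begin{theorem}
For every $\beta>0$ there is $\kappa>0$ with the following property. Let $1\le d\le N/(\log N)^{4/\kappa}$, and put $\Lambda=(N/d)^\kappa$ and $L=\lceil\Lambda^{300}\rceil$. The following limits hold as $N\to\infty$, uniformly in $d$ and in $w$.

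\smallskip\noindent
{\rm (a)} For each $F$, with the maximum taken over intervals $J\subset\{1,\dots,N-k-1\}$,
\[
\E\max_J\Big|\frac1N\sum_{j\in J}\big(F_j-\langle F\rangle_\beta\big)\Big|\to0 .
\]
{\rm (b)} Choose $q$ uniformly in $\{1,\dots,N-L\}$ and then $E$ uniformly in $[x_q,x_{q+L}]$. The points
\[
X_j=L\,\frac{x_j-E}{x_{q+L}-x_q}
\]
converge in law to $\Sine$ with unit density.

\smallskip\noindent
{\rm (c)} Fix $f(x)=\Re\sum_{k=1}^p c_k/(x-\omega_k)$ with $\Im\omega_k>0$ and $\sum_k c_k=0$. If $n\to\infty$ and $n\le\Lambda$, then $\sum_j f(X_j/n)$ converges in law to a centered Gaussian of variance
\begin{equation}
v=\frac1{2\pi^2\beta}\iint\Big(\frac{f(x)-f(y)}{x-y}\Big)^2dx\,dy .
\label{var}
\end{equation}
\end{theorem}

The variance (\ref{var}) corresponds to the smoothed correlator $-1/(\pi^2\beta(x-y)^2)$, which is the short distance form of the result of \cite{AJM,BZ}. Unlike the theorem of \cite{GV}, ours involves an average over the position in the spectrum. Some restriction of this kind is necessary, because a weight can pin individual levels. The range of $d$ is optimal up to the power of $\log N$, because (a) can fail when $d$ is proportional to $N$.

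The proof derives the microscopic loop equations without using an equilibrium density. To identify their solution we use a theorem of Bourgade and Huang \cite{BH}, which Riabov \cite{Ria} extended from rational $\beta$ to all $\beta$.

In section 2 we pass to variables in which the traces are linear and construct a random effective potential. In section 3 we show that near most levels this potential varies slowly. In section 4 we derive the loop equations, and in section 5 we prove the theorem. Section 6 is a discussion. Appendix A proves an inequality for polynomials, and Appendix B gives the example with $\varepsilon N$ traces.

\section{The Effective Potential}

It suffices to prove the limits along an arbitrary sequence of degrees and weights. We write $\theta=\beta/2$, $\delta=d/N$ and $\ell=\log N$, and take $N$ large. The positive constants $c,C$ may depend on $\beta$ and on fixed test points and test functions, but never on $N$, $d$ or $w$.

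A Nevanlinna function is a function $f$ holomorphic in the upper half plane with $\Im f\ge0$. We extend it by $f(\bar z)=\overline{f(z)}$. It satisfies $|f'(z)|\le\Im f(z)/\Im z$. Hence the values of $|f|$ at points a bounded hyperbolic distance apart are comparable, a fact we refer to as Harnack's inequality. We write $f[z,z']=(f(z)-f(z'))/(z-z')$.

Let $\gamma_1,\dots,\gamma_N$ be independent of each other and of $x$, with density proportional to $\gamma^{\theta-1}e^{-\gamma}$, and let $\Gamma$ be their sum. Define
\[
s(z)=\sum_{k=1}^N\frac1{x_k-z},\qquad m(z)=\sum_{k=1}^N\frac{\gamma_k}{x_k-z},\qquad s_y(z)=\sum_{j=1}^{N-1}\frac1{y_j-z},
\]
where $y_j\in(x_j,x_{j+1})$ are the zeros of $m$. For $\beta=1,2,4$ the $y_j$ are distributed as the eigenvalues of a principal minor. The same construction underlies the bead process of \cite{NV}. If $P_x,P_y$ are the monic polynomials with zeros $x,y$, then $m=-\Gamma P_y/P_x$. Therefore
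\begin{equation}
s=s_y+\frac{m'}m,\qquad
-\frac1{m(z)}=\frac{z-a}{\Gamma}+\sum_j\frac{r_j}{y_j-z},
\label{basic}
\end{equation}
with $r_j=1/m'(y_j)>0$ and $a=\sum x_k-\sum y_j$.

By the Dixon--Anderson formula \cite{And,For}, $\Gamma$ is independent of $(x,y)$, and the density of $y$ given $x$ is a constant times
\[
\Delta(y)\,\Delta(x)^{1-2\theta}\prod_{j,k}|x_k-y_j|^{\theta-1}.
\]
Fix $y$ and $\Gamma$. The interlacing configurations $x$ correspond bijectively to $(a,r)\in\R\times(0,\infty)^{N-1}$. The measure $\Delta(x)\,dx$ is Lebesgue measure in the coefficients of $P_x$, which are affine in $(a,r)$, and $|P_x(y_j)|=\Gamma r_j|P_y'(y_j)|$. Moreover, expanding $\log(P_x/zP_y)$ at infinity shows that the first $d$ traces are functions of $a$ and of the moments $\sum_j r_jy_j^k$ with $k\le d-2$. So given $(y,\Gamma,a)$ the vector $r$ has a density of the form
\begin{equation}
\tilde w\Big(\sum_j r_j,\ \sum_j r_jy_j,\ \dots,\ \sum_j r_jy_j^d\Big)\prod_j r_j^{\theta-1}.
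\label{linear}
\end{equation}

The unknown weight now involves only $d+1$ linear functions of $r$. The maximum entropy principle (compare \cite{BaHa}) suggests that the $r_j$ behave like independent Gamma variables whose rates are the values of a polynomial. We prove this in the form of an integration by parts formula. Below, $\one=(1,\dots,1)$, and $\xi^\pm$ are the coordinatewise positive and negative parts of $\xi$.

\begin{lemma}\label{stein}
There is a nonzero real polynomial $h$ of degree at most $d$, depending on $(y,r)$, such that the numbers $\xi_j=r_jh(y_j)$ satisfy
\[
\|\xi\|\le C\sqrt N,\qquad \E\|\xi^-\|^2\le CN\delta^{1/2}.
\]
Moreover, let $\cA:[0,\infty)^{N-1}\to\C^{N-1}$ be a $C^1$ map, possibly depending on $y$, with $\|\cA(\theta\one)\|\le K\sqrt N$ and $\|\nabla\cA\|_{\rm op}\le K$. Then
\begin{equation}
\Big|\,\E\sum_j\Big(\xi_j^+\,\partial_j\cA_j(\xi^+)+(\theta-\xi_j^+)\,\cA_j(\xi^+)\Big)\Big|\le CKN\delta^{1/4}.
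\label{steineq}
\end{equation}
\end{lemma}

\begin{proof}
Condition on $(y,\Gamma,a)$ and use the coordinates $t_j=\log r_j$, in which the density is $\tilde w\,e^{\theta\sum t_j}$. Let $\Pi$ be the orthogonal projection onto the space of vectors $(r_jf(y_j))_j$, where $f$ is a real polynomial of degree at most $d$. It has rank $d+1$. Put $Q=1-\Pi$ and $\sigma_j=\Pi_{jj}$, and define $h$ by
\[
\xi=(\theta+1)\,\Pi\one .
\]
The bound on $\|\xi\|$ is immediate. Let $E_j$ be the projection onto the $j$th coordinate. Differentiating the explicit formula for $\Pi$ gives an identity familiar from the volumetric barrier \cite{Vai},
\[
\partial_{t_j}\Pi=E_j\Pi+\Pi E_j-2\Pi E_j\Pi .
\]
It follows that
\begin{equation}
\sum_j(\partial_{t_j}\Pi)_{jk}=(\Pi\one+\sigma-2\Pi\sigma)_k,\qquad
\nabla_t\xi=\diag(\xi)+\Pi\diag(\theta+1-2\xi).
\label{dproj}
\end{equation}

First let $\cA$ be a real map defined on all of $\R^{N-1}$ with the stated bounds, and put $J=\nabla\cA(\xi)$. The vector field $Q\cA(\xi)$ is bounded, has bounded derivatives, and preserves the arguments of $\tilde w$. Its flow therefore leaves $\tilde w$ unchanged, and no regularity of $\tilde w$ is needed. Changing variables along the flow and differentiating at time zero gives
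\[
\E\big[\operatorname{div}_t(Q\cA)+\theta\langle\one,Q\cA\rangle\big]=0 .
\]
By (\ref{dproj}) this reads
\begin{multline*}
\E\Big[\sum_j\xi_jJ_{jj}+\langle\cA,\theta\one-\xi\rangle\Big]\\
=\E\Big[\tr\big(\Pi J\diag(\xi)\big)-\tr\big(QJ\Pi\diag(\theta+1-2\xi)\big)+\langle\cA,(1-2\Pi)\sigma\rangle\Big].
\end{multline*}
We have $\|\sigma\|\le\|\Pi\|_{\rm HS}=\sqrt{d+1}$ and $\|\cA(\xi)\|\le CK\sqrt N$. By the Cauchy--Schwarz inequality, each term on the right is at most $CK\sqrt{dN}=CKN\delta^{1/2}$.

Apply this to smooth approximations of the map $\xi\mapsto\xi^-$. In the limit the left side is $\E\sum_j\big((1+\theta)\xi_j^-+(\xi_j^-)^2\big)$, which gives the bound on $\E\|\xi^-\|^2$. Finally apply it to the real and imaginary parts of $\cA(\xi^+)$, again smoothing the positive part. The left side then differs from the expectation in (\ref{steineq}) by $\E\langle\cA,\xi^-\rangle=O(KN\delta^{1/4})$.
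\end{proof}

Multiplying the second equation of (\ref{basic}) by $h$, we obtain the exact identity
\begin{equation}
\sum_j\frac{\xi_j}{y_j-z}+\frac{h(z)}{m(z)}=U(z),
\label{curve}
\end{equation}
where $U$ is a real polynomial of degree $\deg h+1$. If every $\gamma_k$ and $\xi_j$ is replaced by $\theta$, and $s_y$ by $s$, then (\ref{curve}) becomes the usual quadratic equation for the resolvent of a single trace model. Thus $-U$ plays the role of the derivative of an effective potential.

\section{The Local Scale}

We know nothing about the coefficients of $h$ and $U$. In this section we use only their degrees to show that they are almost constant over many gaps near most levels. The length over which we control them is a multiple of $\lambda_j$, defined by
\[
\frac1{\lambda_j}=\sum_{k\le j}\frac{\gamma_k}{y_j-x_k}=\sum_{k>j}\frac{\gamma_k}{x_k-y_j}.
\]
The two sums agree because $m(y_j)=0$.

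Let $\Omega$ be the event that $N^{-2/\theta}\le\gamma_k\le\ell^2$ for all $k$, and that every run of $i\ge\ell^2$ consecutive $\gamma$'s has sum at least $\theta i/2$. Standard tail bounds give $\Prob(\Omega^c)\le C/N$. Call the index $j$ \emph{good} if
\[
\xi_j>\delta^{1/6}\qquad\text{and}\qquad\sum_\zeta\frac{\lambda_j}{|y_j-\zeta|}\le\delta^{1/2},
\]
where $\zeta$ runs over the at most $2d+1$ zeros of $hU$. Put $T=\delta^{-1/4}$. Factorizing the two polynomials, we see that for good $j$
\begin{equation}
\frac{h(z)}{h(y_j)}=1+O(\delta^{1/4}),\qquad\frac{U(z)}{U(y_j)}=1+O(\delta^{1/4})\qquad\text{for }|z-y_j|\le T\lambda_j .
\label{flat}
\end{equation}

\begin{lemma}\label{good}
Let $\alpha=\min(\theta,1)/2$. Then
\[
\E\big[1_\Omega\,\#\{j\text{ not good}\}\big]\le CN\big(\delta^{\alpha/6}+\delta^{1/2}\ell^2\big).
\]
\end{lemma}

\begin{proof}
Use Lemma \ref{stein} with $\cA_j=f(\xi_j^+)$, where $f(t)=(\delta^{1/6}+t)^{-\alpha}$. We may take $K=C\delta^{-1/4}$. Since $tf'+(\theta-t)f\ge\theta f/2-1-t$ and $\sum_j\xi^+_j\le CN$, we get $\E\sum_jf(\xi_j^+)\le CN$. So the expected number of $j$ with $\xi_j\le\delta^{1/6}$ is at most $CN\delta^{\alpha/6}$.

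Now fix $\zeta\in\C$. If $i\ge\ell^2$ eigenvalues lie between $\Re\zeta$ and $y_j$, then $|y_j-\zeta|/\lambda_j\ge\theta i/2$ on $\Omega$. Hence $\sum_j\min(1,\lambda_j/|y_j-\zeta|)\le C\ell^2$. Summing over the zeros of $hU$, we find that at most $Cd\ell^2\delta^{-1/2}$ indices violate the second condition.
\end{proof}

For a general configuration $\lambda_j$ can be much smaller than $g_j$. This happens, for example, if the eigenvalues form a geometric progression. The next lemma rules this out, because $h$ would then have to decay over too many scales.

\begin{lemma}\label{scale}
On $\Omega$ we have $\sum_{j\ {\rm good}}\min(g_j/\lambda_j,\,T)\le CN\ell^3$.
\end{lemma}

\begin{proof}
By symmetry it is enough to sum over the good $j$ with $y_j-x_j\ge g_j/2$. For these, let $I_j$ be the closed interval with right end $y_j$ and length $\min(g_j/2,T\lambda_j)$. The $I_j$ are disjoint, and
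\[
\sum_j\frac{|I_j|}{\lambda_j}\le\ell^2\sum_k\ \sum_{j\ge k}\frac{|I_j|}{y_j-x_k}.
\]
We fix $k$, put $D_j=y_j-x_k$, and show that the inner sum is at most $C\ell$.

An index with $D_j>N^2T\lambda_j$ contributes at most $N^{-2}$, so we discard such indices. We have $h(y_j)=\xi_jm'(y_j)$, where $\delta^{1/6}<\xi_j\le C\sqrt N$ and
\[
\frac{\gamma_k}{D_j^2}\le m'(y_j)\le\frac{2}{\lambda_j^2\min_i\gamma_i}.
\]
So for some $C_1=C_1(\beta)$ the remaining indices satisfy
\begin{equation}
N^{-C_1}\le h(y_j)D_j^2\le N^{C_1}.
\label{decay}
\end{equation}
Let $j_0$ be the smallest of them. Its contribution is at most $1$. Every other $I_j$ lies to the right of $y_{j_0}$ and contributes at most $\int_{I_j}dt/(t-x_k)$. Hence the indices with $D_j\le N^{C_1+1}D_{j_0}$ contribute at most $C\ell$ in total.

Let $I$ be the union of the intervals that are left. By (\ref{flat}) and (\ref{decay}), $\max_I|h|\le h(y_{j_0})/2$. The inequality of Appendix A now gives
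\[
\int_I\frac{dt}{t-x_k}\le\int_I\frac{dt}{t-y_{j_0}}\le C\log(2d)\le C\ell .\qedhere
\]
\end{proof}

We now fix $\kappa=10^{-5}\alpha$. With $\Lambda$ and $L$ as in the theorem,
\begin{equation}
\Lambda\ge\ell^4,\qquad \delta^{1/8}\le\delta^{\alpha/6}\le L^{-30},\qquad L\le N/2.
\label{param}
\end{equation}

We shall condition first on $y$ and later on $x$, so we need local coordinates that can be computed from either. We get them by random rounding. Let $q$ be uniform in $\{1,\dots,N-L\}$ and let $\tau_1,\tau_2,u$ be uniform in $[0,1]$, all independent of each other and of $(x,\gamma)$. Given an interval $[e,e+D]$, round $\log D$ down to the grid $L^{-1/2}(\mathbb Z+\tau_1)$ to obtain $\log\hat D$. Then round $e$ down to the grid $L^{-1/2}\hat D(\mathbb Z+\tau_2)$ to obtain $\hat e$. The \emph{frame} of the interval is the coordinate
\[
t\mapsto\pi L\,(t-\hat e-u\hat D)/\hat D .
\]
The point $\hat e+\ii\hat D$ has coordinate $z_0=\pi L(\ii-u)$.

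The $x$-frame is the frame of $[x_q,x_{q+L}]$, and the $y$-frame is the frame of $[y_q,y_{q+L-1}]$. Equations (\ref{basic}) and (\ref{curve}) keep their form in any frame, with the same $\gamma$ and $\xi$. In the $x$-frame and the $y$-frame respectively, put
\[
\Psi=\sum_k\frac1{|x_k-z_0|},\quad s_0=s(z_0);\qquad\qquad
\Psi^\sharp=\sum_j\frac1{|y_j-z_0|},\quad s_0^\sharp=s_y(z_0).
\]
In either frame at least $L$ points lie within $2\pi L$ of $\Re z_0$. So we always have
\begin{equation}
c\le\Im s_0\le|s_0|\le\Psi,\qquad c\le\Im s_0^\sharp\le|s_0^\sharp|\le\Psi^\sharp .
\label{lower}
\end{equation}
If the two frames coincide, interlacing gives $|\Psi-\Psi^\sharp|+|s_0-s_0^\sharp|\le C/L$.

\begin{lemma}\label{window}
There is an event $G$ with $\Prob(G^c)\le L^{-10}$ such that
\[
\E[\Psi1_G]\le C\ell^3,\qquad\Prob(G\text{ holds and the frames differ})\le C\ell^3L^{-1/2}.
\]
On $G$ there are $h_0>0$ and $U_0\in\R$ such that, in the $x$-frame,
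\[
h(z)=h_0(1+O(L^{-10})),\qquad U(z)=U_0(1+O(L^{-10}))\qquad\text{for }|z|\le L^2 .
\]
\end{lemma}

\begin{proof}
Let $G$ be the event that $\Omega$ holds and that every $j\in[q,q+L)$ is good and has $g_j/\lambda_j\le T^{1/2}$. By Lemmas \ref{good} and \ref{scale} and by (\ref{param}),
\[
\Prob(G^c)\le C/N+CL\big(\delta^{\alpha/6}+\delta^{1/2}\ell^2+\delta^{1/8}\ell^3\big)\le L^{-10}.
\]
Lemma \ref{scale} also gives $\E[1_G\,g_{q+i}/\lambda_{q+i}]\le C\ell^3$ for $0\le i<L$.

Work in the original coordinate. Put $D=x_{q+L}-x_q$ and
\[
\nu_k=\frac1{D+\operatorname{dist}(x_k,[x_q,x_{q+L}])}.
\]
Every nonempty upper level set of $\nu$ is a run of more than $L\ge\ell^2$ indices. So on $\Omega$, for $j\in[q,q+L)$,
\[
\frac2{\lambda_j}\ge\sum_k\gamma_k\nu_k\ge\frac\theta2\sum_k\nu_k\ge\frac{cL\Psi}D,
\qquad\text{that is,}\qquad
\Psi\,\frac{g_j}D\le\frac CL\,\frac{g_j}{\lambda_j}.
\]
Summing over $j$ bounds $\E[\Psi1_G]$. Since $\Psi\ge c$, we also get $\E[1_G(g_q+g_{q+L-1})/D]\le C\ell^3/L$. Given $x,y,q$, the two roundings differ with probability at most $CL^{1/2}(g_q+g_{q+L-1})/D$. This proves the second bound.

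Finally, on $G$ the largest gap of the window has $T\lambda_j\ge T^{1/2}D/L\ge L^{29}D$. The last assertion follows from (\ref{flat}) at this $j$.
\end{proof}

\section{Loop Equations}

We first localize Lemma \ref{stein}. In the $y$-frame put
\[
\hat m(z)=\sum_j\frac{\xi_j^+}{y_j-z},\qquad
\cD_z=\sum_j\frac{\xi_j^+}{y_j-z}\,\frac{\partial}{\partial\xi_j^+},\qquad
b_j=\frac1{|y_j-z_0|}.
\]
Call $z$ \emph{admissible} if $|z|\le CL$ and $\Im z\ge c$. It may depend on $u$. For such $z$ we have $|y_j-z|^{-1}\le CLb_j$. Every index $i$ between $q$ and $j$ has $b_i\ge cb_j$, and therefore
\begin{equation}
b_j\le\frac{C\Psi^\sharp}{1+|j-q|}.
\label{bj}
\end{equation}

\begin{lemma}\label{local}
Let $\Phi$ be a $C^1$ function of $\xi^+$, depending also on $(y,q,\tau_1,\tau_2,u)$, which vanishes unless $\Psi^\sharp\le3\Lambda$. Suppose that $|\Phi(\theta\one)|\le L$ and $|\partial_j\Phi|\le L^2b_j$. Then for admissible $z$
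\[
\E\big[\Phi\cdot(\hat m(z)-\theta s_y(z))-\cD_z\Phi\big]=O(L^{-10}).
\]
\end{lemma}

\begin{proof}
Fix $\tau_1,\tau_2,u$ and put $\cA_j=\sum_q\Phi/(y_j-z)$, each term being taken in its own frame. By (\ref{bj}), $|\cA_j(\theta\one)|\le CL^2\Lambda\ell$, and the absolute row and column sums of $\nabla\cA$ are at most $CL^3\Lambda^2\ell^2$. Apply Lemma \ref{stein} with $K=L^4$ and divide by $N-L$.
\end{proof}

Take $z=\pi L(\zeta-u)$ with $\zeta$ fixed in the upper half plane, and let $Y=\hat m(z)-\theta s_y(z)$. Apply the lemma with $\Phi=1$ and with $\Phi=\bar Y$, both multiplied by the indicator of $\Psi^\sharp\le3\Lambda$. Since $\cD_z\bar Y=\Im\hat m(z)/\Im z$, we obtain the first of the bounds
\begin{equation}
\E\big[1_{\Psi^\sharp\le3\Lambda}|\hat m(z)-\theta s_y(z)|^2\big]\le\frac{C\Lambda}L,\qquad
\E\big[1_{\Psi\le3\Lambda}|m(z)-\theta s(z)|^2\big]\le\frac{C\Lambda}L .
\label{noise}
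\end{equation}
The second is taken in the $x$-frame and follows from the independence of the $\gamma_k$. Also, by (\ref{bj}) and Lemma \ref{stein},
\[
\E\Big[1_{\Psi^\sharp\le3\Lambda}\sum_j\xi_j^-b_j\Big]\le C\Lambda\ell\delta^{1/4}\le L^{-20}.
\]

Let $H_0$ be the event $\min(\Psi,\Psi^\sharp)\le2\Lambda$. Let $H$ be the part of $H_0\cap G$ on which the frames coincide, $\sum_j\xi_j^-b_j\le L^{-10}$, and
\[
|m(z_0)-\theta s_0|+|\hat m(z_0)-\theta s_0^\sharp|\le L^{-1/4}.
\]
The estimates above and Lemma \ref{window} give
\begin{equation}
\Prob(H_0\setminus H)\le C\Lambda L^{-1/2},\qquad\Prob(\Psi>\Lambda)\to0,\qquad\Prob(H)\to1 .
\label{probH}
\end{equation}

On $H$ we can determine $h_0$ and $U_0$. For admissible $z$, equation (\ref{curve}) becomes
\begin{equation}
\hat m(z)+\frac{h_0}{m(z)}\,(1+O(L^{-10}))=U_0\,(1+O(L^{-10}))+O(L^{-9}).
\label{curve2}
\end{equation}
At $z_0$ both $m$ and $\hat m$ equal $\theta s_0^\sharp+O(L^{-1/4})$. They thus have imaginary part at least $c$ and modulus at most $C\Lambda$. Equation (\ref{curve2}) first gives $|U_0|\le C(\Lambda+h_0/|m(z_0)|)$. Its imaginary part then gives $h_0/|m(z_0)|^2=1+O(L^{-1/4})$. Hence
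\[
h_0=\theta^2|s_0^\sharp|^2(1+O(L^{-1/4})),\qquad U_0=2\theta\Re s_0^\sharp+O(\Lambda L^{-1/4}).
\]
This leads us to define, in the $y$-frame and on the whole probability space,
\begin{equation}
m^\sharp(z)=\frac{\theta^2|s_0^\sharp|^2}{2\theta\Re s_0^\sharp-\hat m(z)},\qquad
s^\sharp=s_y+\frac{(m^\sharp)'}{m^\sharp}.
\label{sharp}
\end{equation}
These are explicit functions of $y$ and $\xi^+$, and $m^\sharp$ is a Nevanlinna function or identically infinite. By (\ref{curve2}), on $H$ and for admissible $z$,
\begin{equation}
\frac1{m(z)}=\frac{1+O(L^{-1/4})}{m^\sharp(z)}+O(\Lambda L^{-1/4}).
\label{key}
\end{equation}

As a first consequence we show that
\begin{equation}
\varrho:=\Im s_0\to1\quad\text{in probability.}
\label{rho}
\end{equation}
Take $z=\pi L(\zeta-u)$ as before, multiply (\ref{key}) by $|s_0^\sharp|^2m(z)$, and use (\ref{noise}). With probability tending to one,
\[
(s(z)-s_0)(s(z)-\bar s_0)=O(\Lambda^4L^{-1/4}).
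\]
The second factor has modulus at least $c$, so $s(z)-s_0\to0$ in probability. Thus the Nevanlinna functions $\zeta\mapsto(s(z)-\Re s_0)/\varrho$ tend to the constant $\ii$, and their measures tend vaguely to $d\zeta/\pi$. These measures give mass $(L+1)/(\pi L\varrho)$ to the image of $[x_q,x_{q+L}]$, an interval that tends to $[0,1]$. This proves (\ref{rho}).

We now come to the main estimate. Fix a smooth function $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. In the $x$-frame put
\[
S(z)=s(z)-\Re s_0,\qquad\Theta=\chi(\Psi/\Lambda)\,\chi(\varrho/2).
\]
By (\ref{probH}) and (\ref{rho}), $\Theta=1$ with probability tending to one.

\begin{proposition}\label{loop}
Fix $\omega_1,\dots,\omega_p$ in the upper half plane. Let $1\le n\le\Lambda$, $z_k=n\omega_k$ and $z\in\{z_1,\dots,z_p\}$. Let $\varphi:\C^p\times\R\to\C$ have $C^2$ norm at most $1$ and vanish when its first argument exceeds $2\Lambda^2$ in modulus. Evaluate $\varphi$ at $(S(z_1),\dots,S(z_p),\varrho)$. Then
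\[
\E\,\Theta\Big\{\varphi\cdot\Big(S(z)^2+\varrho^2+\frac{2-\beta}\beta S'(z)\Big)+\frac2\beta\sum_{z'}\varphi_{z'}\,\partial_{z'}S[z,z']\Big\}=O(\Lambda^{-10}).
\]
Here $z'$ runs over the points $z_k$ and $\bar z_k$, and $\varphi_{z'}$ is the Wirtinger derivative of $\varphi$ with respect to $S(z')$.
\end{proposition}

\begin{proof}
Put $K=\Lambda^{16}$. Regard $\varphi$ as a function of $(s,s_0)$, and define
\begin{align*}
\cL_0(m,s,s_0)&=\varphi\cdot\big(\theta ms-2\theta m\Re s_0+\theta^2|s_0|^2+(1-\theta)m'\big)(z)+\sum_{z'}\varphi_{z'}\,\partial_{z'}m[z,z'],\\
\cL(m,s,s_0)&=\chi\Big(\frac{|m(z_1)|}K\Big)\cL_0+\varphi\cdot\frac{|m(z_1)|}{2K}\,\chi'\Big(\frac{|m(z_1)|}K\Big)\big(m[z,z_1]+m[z,\bar z_1]\big).
\end{align*}
We write $\varphi^\sharp,\cL^\sharp,\Theta^\sharp$ for the same expressions with $m^\sharp,s^\sharp,s_0^\sharp,\Psi^\sharp$ in place of $m,s,s_0,\Psi$. Fix a closed disc in the upper half plane containing the $\omega_k$ in its interior, and let $B$ be its dilation by $n$. All points of $B$ are admissible.

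Where $\Theta\cL\ne0$, Harnack's inequality gives $|m|\le CK$ and $|s|\le C\Lambda^2$ on $B$. The same bounds hold for $m^\sharp$ and $s^\sharp$ where $\Theta^\sharp\cL^\sharp\ne0$, because $|s^\sharp-s_y|\le C$ on $B$. So we always have
\begin{equation}
|\Theta\cL|+|\Theta^\sharp\cL^\sharp|\le CK^2 .
\label{crude}
\end{equation}

\emph{Step 1: integration by parts.} Take
\[
\Phi=\Theta^\sharp\,m^\sharp(z)\,\varphi^\sharp\,\chi(|m^\sharp(z_1)|/K),
\]
with $\Phi=0$ when $m^\sharp$ is infinite. From (\ref{sharp}),
\[
\frac{\partial\log m^\sharp(z')}{\partial\xi_j^+}=\frac{m^\sharp(z')}{\theta^2|s_0^\sharp|^2\,(y_j-z')}.
\]
Hence $|\Phi|\le CK$ and $|\partial_j\Phi|\le CK^2Lb_j$, and Lemma \ref{local} applies. Since $\cD_z\hat m(z')=\hat m[z,z']$, equation (\ref{sharp}) also gives
\begin{gather*}
m^\sharp(z)\,\cD_z\log m^\sharp(z')=m^\sharp[z,z'],\qquad
m^\sharp(z)\,\cD_zs^\sharp(z')=\partial_{z'}m^\sharp[z,z'],\\
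m^\sharp\cdot(\hat m-\theta s_y)=2\theta m^\sharp\Re s_0^\sharp-\theta^2|s_0^\sharp|^2-\theta m^\sharp s^\sharp+\theta(m^\sharp)'.
\end{gather*}
It follows that $\cD_z\Phi-\Phi\cdot(\hat m(z)-\theta s_y(z))=\Theta^\sharp\cL^\sharp$. Therefore $\E[\Theta^\sharp\cL^\sharp]=O(L^{-10})$.

\emph{Step 2: return to the eigenvalues.} Outside $H_0$ both $\Theta$ and $\Theta^\sharp$ vanish. By (\ref{probH}) and (\ref{crude}), the event $H_0\setminus H$ contributes $O(K^2\Lambda L^{-1/2})$ to either expectation. On $H$, both $\cL$ and $\cL^\sharp$ vanish unless $|m(z_1)|$ or $|m^\sharp(z_1)|$ is at most $2K$. In that case (\ref{key}) and Harnack's inequality give
\[
m/m^\sharp=1+O(K\Lambda L^{-1/4})\quad\text{on }B .
\]
By (\ref{basic}) and (\ref{sharp}), $s-s^\sharp=(\log(m/m^\sharp))'$. Cauchy's estimates now give $|\Theta\cL-\Theta^\sharp\cL^\sharp|\le CK^4L^{-1/4}$ on $H$. Since $L\ge\Lambda^{300}$, we conclude that $\E[\Theta\cL]=O(\Lambda^{-10})$.

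\emph{Step 3: average over $\gamma$.} Condition on $x$ and $(q,\tau_1,\tau_2,u)$. This fixes $\Theta$, $s$, $s_0$ and $\varphi$. On the supports of $\Theta$ and $\varphi$, the conditional mean of $|m(z_1)|^2$ is
\[
\theta^2|s(z_1)|^2+\theta\Im s(z_1)/\Im z_1\le C\Lambda^4,
\]
and $|\cL-\cL_0|\le C\Lambda^2|m(z_1)|\,1_{|m(z_1)|\ge K}$. So replacing $\cL$ by $\cL_0$ costs $O(\Lambda^6/K)=O(\Lambda^{-10})$. Finally, $\cL_0$ is affine in $m$, and the conditional mean of $m$ is $\theta s$. The conditional mean of $\cL_0$ is therefore $\theta^2$ times the expression in braces.
\end{proof}

\section{Level Statistics and the Smoothed Correlator}

We use the following characterization. It is Theorem 1.5 of \cite{BH} for rational $\beta$ and Corollary 2.8 of \cite{Ria} for all $\beta>0$. Let $S$ be a random Nevanlinna function whose measure is a locally finite sum of unit masses, and suppose that each $S(z)$ has finite moments of all orders. Suppose that for all $p\ge0$ and all non-real $z,z_1,\dots,z_p$,
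\begin{equation}
\E\Big[\Big(S(z)^2+1+\frac{2-\beta}\beta S'(z)\Big)\prod_kS(z_k)+\frac2\beta\sum_k\partial_{z_k}S[z,z_k]\prod_{i\ne k}S(z_i)\Big]=0 .
\label{hier}
\end{equation}
Then the masses form the $\Sine$ process with density $1/\pi$.

To apply it we need tightness. As in \cite{BMP}, this comes from the loop equations themselves. Let $z=n\omega$, with $\omega$ fixed in the upper half plane and $1\le n\le\Lambda$. Averaging over $u$, which does not change $\Psi$, gives $\E_u|x_k-z|^{-1}\le C\ell\,|x_k-z_0|^{-1}$. Hence $\E_u|S(z)|\le C\ell\Psi$, and by (\ref{probH})
\begin{equation}
\Prob(|S(z)|>\Lambda^2)\to0 .
\label{apriori}
\end{equation}
Fix $R>0$ and apply Proposition \ref{loop} to a constant multiple of
\[
\varphi=\frac{\big(1-\chi(|S-\ii\varrho|/R)\big)\,\chi(|S|/\Lambda^2)}{S^2+\varrho^2},\qquad S=S(z).
\]
Here and below we modify $\varphi$ smoothly outside the region $\Im S\ge0$, $c\le\varrho\le4$, which does not affect the conclusion of the proposition. Inside this region $|S+\ii\varrho|\ge\max(c,|S|,|S-\ii\varrho|)$, so $|S\varphi|\le1/R$ and $|S\varphi_{z'}|\le C/R^2$. Moreover $|S'|\le C|S|/n$ and $|\partial_{z'}S[z,z']|\le C|S|/n^2$. We obtain
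\begin{equation}
\Prob\big(|S(z)-\ii\varrho|>2R\big)\le C\Big(\frac1{nR}+\frac1{(nR)^2}\Big)\Prob\big(|S(z)-\ii\varrho|>R\big)+o(1),
\label{tail}
\end{equation}
with $C$ independent of $R$.

\begin{proof}[Proof of {\rm (b)}]
Take $n=1$. Iterating (\ref{tail}) shows that $\limsup_N\Prob(|S(z)|>R)$ decays faster than any power of $R$. By Harnack's inequality, the functions $S$ are tight for locally uniform convergence. Any limit in law is a Nevanlinna function with finite moments of all orders. Its measure is a vague limit of counting measures, and hence is a locally finite sum of unit masses.

For compactly supported $\varphi$, Proposition \ref{loop} passes to the limit with $\Theta=\varrho=1$. Dominated convergence extends the resulting identity to monomials $\varphi$, and conjugation extends it to $\Im z<0$. This is (\ref{hier}). So the eigenvalues in the $x$-frame converge to $\Sine$ with density $1/\pi$.

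It remains to undo the rounding. With $D=x_{q+L}-x_q$ we have $\hat D/D=1+O(L^{-1/2})$. Given $x,q,\tau_1,\tau_2$, the law of $\hat e+u\hat D$ is within $O(L^{-1/2})$ in total variation of the uniform law on $[x_q,x_{q+L}]$. Dividing the coordinate by $\pi$ gives (b).
\end{proof}

\begin{proof}[Proof of {\rm (a)}]
We may assume $0\le F\le1$, and we set $F_j=0$ where it is undefined. Let $\psi\ge0$ be continuous, supported in $[-1,1]$, with integral $1$. By (b), $\sum_j\psi(X_j)F_j$ converges in law to the corresponding sum for $\Sine$, whose mean is $\langle F\rangle_\beta$.

With probability $1-2/L$, the point $E$ is at distance at least $D/L$ from both ends of the window. Restricted to this event, the average of the sum over $E$ is at most $L^{-1}\sum_{j=q}^{q+L}F_j$. Averaging over $q$ and using Fatou's lemma, we get
\[
\liminf_N\E\frac1N\sum_jF_j\ge\langle F\rangle_\beta .
\]
The same holds for $1-F$, so the expectation converges to $\langle F\rangle_\beta$.

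Now fix an integer $R$ and apply this to
\[
F_j^{(R)}=\Big|\frac1R\sum_{i=0}^{R-1}F_{j+i}-\langle F\rangle_\beta\Big|,
\]
which is again a bounded continuous function of finitely many gap ratios. For every interval $J$,
\[
\Big|\sum_{j\in J}(F_j-\langle F\rangle_\beta)\Big|\le\sum_jF_j^{(R)}+CR .
\]
So the upper limit in (a) is at most $\langle F^{(R)}\rangle_\beta$. The process $\Sine$ has a trivial tail field \cite{AS}, and so it is ergodic. By the ergodic theorem $\langle F^{(R)}\rangle_\beta\to0$ as $R\to\infty$.
\end{proof}

\begin{proof}[Proof of {\rm (c)}]
Following \cite{Joh}, we derive a differential equation for the characteristic function. We first work in the $x$-frame. Put $z_k=n\omega_k$. Since $\sum_kc_k=0$,
\[
X:=\sum_jf(x_j/n)=\Re Y,\qquad Y=n\sum_kc_kS(z_k)=n\sum_kc_k\big(S(z_k)-\ii\varrho\big).
\]
As $n\to\infty$, (\ref{tail}) and (\ref{rho}) show that $S(n\omega)\to\ii$ in probability, locally uniformly in the upper half plane. Hence, in probability,
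\begin{equation}
nS'(z_k)\to0,\qquad
n^2\partial_{z'}S[z_k,z']\to
\begin{cases}0,&z'=z_i,\\ 2\ii\,(\omega_k-\bar\omega_i)^{-2},&z'=\bar z_i.\end{cases}
\label{lim}
\end{equation}
These quantities are bounded by $C|S(z_k)|$, so they are uniformly bounded after division by $S(z_k)+\ii\varrho$.

Put $\Theta_1=\Theta\,\chi(|S(z_1)|/\Lambda^2)$ and $\psi_N(t)=\E[\Theta_1e^{\ii tX}]$. Apply Proposition \ref{loop} with $z=z_k$ to
\[
\varphi=\frac{e^{\ii tX}\,\chi(|S(z_1)|/\Lambda^2)}{S(z_k)+\ii\varrho},
\]
whose $C^2$ norm is $O(n^2)$ for bounded $t$, and multiply the result by $n$. The error is $O(n^3\Lambda^{-10})$. Derivatives falling on the cutoff or on the denominator contribute $O(1/n)$. By (\ref{lim}), uniformly for bounded $t$,
\[
\E\big[\Theta_1e^{\ii tX}\,n(S(z_k)-\ii\varrho)\big]=-\frac{\ii t}\beta\sum_i\frac{\bar c_i}{(\omega_k-\bar\omega_i)^2}\ \psi_N(t)+o(1).
\]
Evaluating (\ref{var}) by residues gives
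\[
v=-\frac1\beta\sum_{k,i}\frac{c_k\bar c_i}{(\omega_k-\bar\omega_i)^2}.
\]
So $\E[\Theta_1e^{\ii tX}Y]=\ii tv\psi_N(t)+o(1)$. Conjugating and changing the sign of $t$ gives the same formula for $\bar Y$. Therefore $\psi_N'=-tv\psi_N+o(1)$. Since $\Theta_1\to1$ in probability, $\E e^{\ii tX}\to e^{-vt^2/2}$.

We undo the rounding as in (b). By (\ref{probH}) and (\ref{apriori}), changing the unit of length by a factor $1+O(L^{-1/2})$ changes $X$ by $O(n\Lambda^2L^{-1/2})=o(1)$ with probability tending to one. The remaining factor $\pi$ is harmless, because (\ref{var}) is invariant under dilations of $f$.
\end{proof}

\section{Discussion}

Br\'ezin and Zee argued that a multi trace model is equivalent to a single trace model with a renormalized potential. Iso and Kavalov \cite{IK} showed that this misses the response of the renormalized potential, which enters the smoothed correlator at leading order. Equation (\ref{curve}) shows what remains of the argument for a general weight. An effective potential always exists, but it is random and need not be close to any fixed function. Because it is a polynomial of degree much less than $N$, a typical group of levels feels it only through two constants. These fix a uniform force and the local density, and both drop out after unfolding.

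In particular, the theorem covers every normalizable model of \cite{IK} with polynomial $V$ and $W_\alpha$ of fixed degree. This includes models with several cuts, with coexisting phases, or with a vanishing determinant. On the scales of (c) the limiting variance is exactly proportional to $1/\beta$. Thus the factor of two between the orthogonal and the unitary ensembles, which is lost on the scale of the whole spectrum, is recovered at short distance.

Smooth potentials can be included by approximation. Suppose that the action is
\[
N^2\Phi\big(N^{-1}\tr W_1(M),\dots,N^{-1}\tr W_K(M)\big),
\]
with a fixed locally Lipschitz $\Phi$ and fixed $W_\alpha\in C^3(\R)$. Suppose also that the spectrum lies in a fixed interval $[-R,R]$ with probability tending to one. Restricting to the event $\tr(M/2R)^{2\lceil\log N\rceil}\le1$ changes the law by $o(1)$ in total variation and confines the spectrum to $[-2R,2R]$. On that interval, Jackson's theorem approximates each $W_\alpha$ within $o(N^{-2})$ by a polynomial of degree $d=\lceil N^{3/4}\rceil$. This changes the action by $o(1)$. So (a), (b) and (c) hold for these models too, with this value of $d$.

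Two questions are left open. We do not know whether (a) holds for all weights in the remaining range $N/(\log N)^{4/\kappa}<d=o(N)$. We also expect that, with a suitable centering, (c) holds on all scales $n\ll N/d$, but our estimates reach only a small power of this scale.

\section*{Appendix A}

Let $I$ be a finite union of closed intervals to the right of a point $t_0$, and put $\mu=\int_Idt/(t-t_0)$. We show that every polynomial $f$ of degree at most $d$ satisfies
\[
|f(t_0)|\le\coth(\mu/4)^d\,\max_I|f| .
\]
Consider the Ahlfors function of $I$ \cite{Pom},
\[
B(z)=\tanh\Big(\frac14\int_I\frac{dt}{t-z}\Big).
\]
Off $I$ the integral has imaginary part in $(-\pi,\pi)$. So $B$ is holomorphic there, $|B|<1$, and $B(z)=O(1/z)$ at infinity. The function $fB^d$ is then bounded and holomorphic off $I$, including at infinity. By the maximum principle its modulus is at most $\max_I|f|$. Setting $z=t_0$ gives the inequality.

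In particular, if $|f(t_0)|\ge2\max_I|f|>0$, then $\coth(\mu/4)\ge2^{1/d}$, and so $\mu\le C\log(2d)$.

\section*{Appendix B}

Let $0<\varepsilon<1$ and $d=\lfloor\varepsilon N\rfloor$. We construct a weight for which (a) fails. Choose $t>1$ which is not an atom of the law of the ratio of consecutive gaps in $\Sine$. Put $k=\lfloor d/2\rfloor-1$ and take the nodes $0,t,t^2,\dots,t^k$. Let $p$ be the monic polynomial with these zeros, and let $p_j$ be the Lagrange polynomial of the node $t^j$. Let $w$ be the indicator of the conditions
\[
\sum_ip(x_i)^2<\eta,\qquad\Big|\sum_ip_j(x_i)-1\Big|<\frac12\quad(1\le j\le k).
\]
They involve only the first $d$ traces and define a bounded nonempty open set, so $0<Z<\infty$.

If $\eta=\eta(N)$ is small enough, every eigenvalue lies very close to a node, and exactly one lies near each of $t,\dots,t^k$. We can then ensure that $k-2$ of the ratios $g_{j+1}/g_j$ are within $1/N$ of $t$. Take a continuous $F$ with values in $[0,1]$, equal to $1$ near $t$, and with $\langle F\rangle_\beta<\varepsilon/4$. Then $N^{-1}\sum_jF_j\ge\varepsilon/2-o(1)$, so (a) fails.

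\end{document}
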